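# SHORT PROOFS FOR THE CONE ALGORITHM OF GLOBAL MAXIMIZATION, WITH A CORRECTED CHOICE OF ROOT

Claude

*Autonomous unpublished manuscript*

Mladineo's algorithm maximizes a Lipschitz function on a box in $R^N$ by sampling at the highest point of an envelope of cones. We give a short proof that every peak of the envelope, boundary peaks included, solves a system of $N$ linear equations and one quadratic. The published rule that the peak is the larger root fails for $N=2$. The same proof gives the correct rule: take the root at which the quadratic is decreasing. Convergence is deduced from the pigeonhole principle.

*Key words:* Global Maximum, Lipschitz Condition, Cone Intersection.

## 1. Introduction

Mladineo [7] extended the search method of Pijavskii [9] and Shubert [11] to functions of several variables. The extension rests on her Theorem 3.1: each relative maximum of the approximating function solves $N$ linear equations and a quadratic, and is the solution of greater height. Her proof passes through three propositions. These exclude coplanar vertices, find the plane containing a cone intersection by matching the coefficients of two quadrics, and exclude degenerate intersections of such planes.

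Here we use one expansion of a square and one vertex of a polyhedron. The argument also covers maxima on the boundary, which the proof in [7] does not treat, and it needs no general position assumption. The clause about greater height cannot be proved, because it is false. We prove the rest of the theorem in full, and replace that clause by a rule that always identifies the maximum among the solutions.

Several ingredients are old. Subtracting squared distance equations is the classical approach to the problem of Apollonius; see Aurenhammer [1] and, closest to our setting, Scaringe [10]. The latter derives the line and the quadratic for $N+1$ given balls and observes that both roots can be vertices of the Apollonius diagram. Our Proposition 3.1 is the familiar necessary condition for a largest empty ball, and the vertex is found as in linear programming. What I believe to be new is the polyhedron, which selects the equations and the root together, and the counterexamples. Later treatments of the algorithm include [4] and [6]. I have not had access to their full texts and cannot exclude that the choice of root is amended there.

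Section 2 fixes notation, and Section 3 contains the main proof. Section 4 reproves the convergence theorem of [7] in full; there the idea is known and only the argument is pared down. The counterexamples are in Section 5. Our two theorems carry the same numbers as their counterparts in [7]. The minimax statement [7, Theorem 4.2] is not considered.

## 2. The sampling rule

Let $I^N=\{x\in R^N \mid A_l\le x^l\le B_l,\ l=1,\dots,N\}$, where $A_l<B_l$, and let $\|\cdot\|$ be the Euclidean norm. Throughout, $K>0$ and $f$ is a real function on $I^N$ with

$$|f(x)-f(y)|\le K\|x-y\|.$$

The strict inequality assumed in [7] is not needed for either theorem.

Starting from any $x_0\in I^N$, put

$$h_i=f(x_i),\qquad F_n(x)=\min_{0\le i\le n}\{h_i+K\|x-x_i\|\},\qquad M_n=\max_{x\in I^N}F_n(x),$$

and let $x_{n+1}$ be any point of $I^N$ at which $F_n$ equals $M_n$. The graph of $z=h_i+K\|x-x_i\|$ is the *cone* $C_i$. Relative maxima are taken relative to $I^N$ and need not be strict.

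## 3. Computing the relative maxima

The cone $C_i$ lies in the zero set of

$$q_i(x,z)=K^2\|x-x_i\|^2-(z-h_i)^2 .$$

All the $q_i$ have the same terms of degree two. Hence $q_i-q_k=0$ is a linear equation, in which $x$ has coefficient vector $2K^2(x_k-x_i)$. This is the plane of cone intersection used in [7].

By a *system* we mean one quadratic equation $q_k=0$ together with $N$ linear equations, each of the form

$$q_i-q_k=0,\qquad x^l=A_l\qquad\text{or}\qquad x^l=B_l,$$

whose coefficient vectors in $x$ are linearly independent. The linear equations then define a line $x=a+zb$. The solutions of the system are the points of this line at which

$$Q(z)=q_k(a+zb,\,z)$$

vanishes.

Fix a relative maximum $p$ of $F_n$, and let $\zeta=F_n(p)$. Let $J$ be the set of $i\le n$ with $(p,\zeta)\in C_i$. For $i\in J$ write

$$w_i=K^2(p-x_i),\qquad r_i=\zeta-h_i=K\|p-x_i\|.$$

Expanding the squares gives, for $i\in J$, $u\in R^N$ and $s\in R$,

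$$q_i(p+su,\ \zeta+s)=2(u\cdot w_i-r_i)\,s+(K^2\|u\|^2-1)\,s^2. \tag{1}$$

Call $u$ *feasible* if

$$u^l\ge0\ \text{ whenever } p^l=A_l,\qquad u^l\le 0\ \text{ whenever } p^l=B_l. \tag{2}$$

**Proposition 3.1.** *For each feasible $u\ne0$ there is an $i\in J$ with $u\cdot w_i<0$.*

**Proof.** Otherwise $\|p+su-x_i\|^2\ge\|p-x_i\|^2+s^2\|u\|^2$ for all $i\in J$ and $s>0$, so these cones are higher than $\zeta$ at $p+su$. For small $s$ the other cones are too, by continuity, and $p+su\in I^N$. Then $p$ is not a relative maximum. ∎

**Theorem 3.1.** *Let $p$ be a relative maximum of $F_n$ on $I^N$, and let $\zeta=F_n(p)$. Then $(p,\zeta)$ solves a system of $N$ linear equations and one quadratic, formed from cones and boundary planes through it, and is the unique solution of that system at which $Q'<0$. If the line of the system is $x=a+zb$, then $(p,\zeta)$ is*

- *the higher of two solutions when $K\|b\|<1$;*
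- *the only solution when $K\|b\|=1$;*
- *the lower of two solutions when $K\|b\|>1$.*

**Proof.** Let $\Pi$ be the polyhedron of all $(u,\tau)\in R^{N+1}$ satisfying (2) and

$$u\cdot w_i-r_i\ge\tau\qquad(i\in J). \tag{3}$$

It contains $(0,-\max r_i)$, and it contains no line. Indeed, a direction $(u,\tau)$ of such a line has both $u$ and $-u$ feasible, and $u\cdot w_i=\tau$ for all $i\in J$. We may choose its sign so that $\tau\ge0$. Proposition 3.1 then gives $u=0$, and so $\tau=0$.

Choose $(b,t)\in\Pi$ at which as many of the inequalities (2), (3) as possible are equalities. These equalities have rank $N+1$. If not, they would all persist along some line, and a further equality would appear where that line leaves $\Pi$.

Select $N+1$ independent equalities. Since (2) does not involve $\tau$, one of them is of type (3), say with index $k$. Subtract it from the other selected equalities of that type. This eliminates $t$ and leaves $N$ independent equations for $b$, each of the form

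$$b\cdot(w_i-w_k)=r_i-r_k\qquad\text{or}\qquad b^l=0 .$$

Because $w_i-w_k=K^2(x_k-x_i)$, the corresponding equations $q_i-q_k=0$ and $x^l=p^l$ form a system with $q_k=0$. By (1), its line is $(p+sb,\ \zeta+s)$, $s\in R$, and

$$Q(\zeta+s)=2ts+(K^2\|b\|^2-1)s^2. \tag{4}$$

Finally, $t<0$. If $b\neq0$, this follows from (3) and Proposition 3.1, since $r_i\ge 0$. If $b=0$, then $t\le-\max r_i<0$, since the proposition shows that some $w_i$ is non-zero.

Thus $Q(\zeta)=0$ and $Q'(\zeta)=2t<0$. By (4), a second root exists exactly when $K\|b\|\ne1$. It lies at $s=2|t|/(K^2\|b\|^2-1)$, and there $Q'=2|t|>0$. ∎

The polyhedron is needed only for the proof. In computation, one writes $Q(z)=\alpha z^2+\beta z+\gamma$ for each system and keeps the root

$$z=\frac{-\beta-\sqrt{\beta^2-4\alpha\gamma}}{2\alpha}\quad(\alpha\ne0,\ \beta^2>4\alpha\gamma),\qquad z=-\frac{\gamma}{\beta}\quad(\alpha=0,\ \beta<0).$$

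In all other cases the system is discarded. By Theorem 3.1, $M_n$ is the largest value of $F_n$ at those of the resulting points $a+zb$ that lie in $I^N$.

The theorem also explains when the rule of [7] is right. For an interior maximum, the system involves $N+1$ affinely independent sample points, and $K^2b\cdot(x_i-x_k)=h_i-h_k$. So $K^2b$ is the gradient of the affine function interpolating $f$ at these points. The highest solution is therefore the right one exactly when this gradient has length at most $K$. The Lipschitz condition guarantees this for $N=1$, but not for $N=2$, as Section 5 shows.

## 4. Convergence of the algorithm

Let $\phi$ be the maximum of $f$ on $I^N$, and let $\Phi$ be the set on which it is attained.

**Theorem 4.1.** *For every sampling sequence of Section 2, the sequence $M_n$ is non-increasing, and*

$$M_n\to\phi,\qquad f(x_n)\to\phi,\qquad \operatorname{dist}(x_n,\Phi)\to0 .$$

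**Proof.** The Lipschitz condition and the definition of $F_n$ give $f\le F_{n+1}\le F_n$, so $\phi\le M_{n+1}\le M_n$.

Given $\varepsilon>0$, cut $I^N$ into finitely many cells of diameter at most $\varepsilon$. For all but finitely many $n$, the cell of $x_n$ already contains some $x_i$ with $i<n$, and then

$$f(x_n)\le\phi\le M_{n-1}=F_{n-1}(x_n)\le f(x_i)+K\varepsilon\le f(x_n)+2K\varepsilon. \tag{5}$$

This proves the first two limits.

On the compact set $\{x\in I^N\mid \operatorname{dist}(x,\Phi)\ge\varepsilon\}$, the function $f$ is bounded above by a constant less than $\phi$. Hence $x_n$ lies in this set for only finitely many $n$. ∎

The estimate behind (5) is known. Forms of it appear in Bouttier, Cesari, Ducoffe and Gerchinovitz [2], in Gokcesu and Gokcesu [3] for $N=1$, and in Ozaki and Liu [8]. Those papers combine it with packing numbers, a recursion and a comparison of volumes, respectively, and obtain quantitative bounds beyond what is asserted here. For general convergence theorems see Horst and Tuy [5]. The point of the proof above is that counting cells is enough for Theorem 4.1. It uses neither the limit points of [7] nor its separate cases of finitely and infinitely many distinct samples.

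## 5. Two numerical examples

In both examples $N=2$, $K=1$ and $x=(\xi,\eta)$. The function $f$ has Lipschitz constant less than $1$ and the samples follow the rule of Section 2, so all the hypotheses of [7] hold.

**An interior maximum.** Take

$$I^2=[-24,24]\times[0,20],\qquad x_0=(0,10),\qquad f(x)=22-\tfrac{11}{13}\|x-x_0\|.$$

The corners are at distance $26$ from $x_0$, and $f$ vanishes at each. Thus $M_0=48$, and we may take $x_1=(24,0)$. Since $F_1(-24,0)=48$, we may take $x_2=(-24,0)$.

All three cones have height $25$ at $p=(0,7)$. Their gradients there are positive multiples of $(0,-14)$, $(-24,7)$ and $(24,7)$. These vectors span the plane and sum to zero, so every unit vector $u$ has a negative inner product with one of them. By compactness of the unit circle, there is a $c>0$ with $F_2(p+su)\le25-cs+o(s)$ as $s\downarrow 0$, uniformly in $u$. Hence $p$ is a relative maximum.

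No boundary plane passes through $p$. Every system solved by $(p,25)$ therefore has the line $q_0=q_1=q_2$, and we find

$$\xi=0,\qquad \eta=\frac{11z-240}{5},\qquad Q(z)=\frac{96}{25}(z-25)(z-30).$$

The maximum is the *smaller* root, contrary to the last clause of [7, Theorem 3.1]. The larger root gives the point $(0,18)$. This is not a relative maximum, since all three cones rise there as $\eta$ increases.

**A global maximum.** The wrong root can also lose the next sample point. Take

$$I^2=[0,21]^2,\qquad x_0=(21,21),\qquad f(x)=\tfrac23(\xi+\eta).$$

Then $x_1=(0,0)$ and $F_1(x)=\min\{28+\|x-x_0\|,\ \|x\|\}$.

Suppose $F_1(x)\ge29$, and put $y=x_0-x$. From $\|x\|\ge 29$ we get $y=(y_1,y_2)\in[0,1]^2$, and hence

$$841\le\|x\|^2=882-42(y_1+y_2)+\|y\|^2\le882-41(y_1+y_2).$$

So $y_1+y_2\le1$, while also $\|y\|\ge1$. This forces $y=(1,0)$ or $y=(0,1)$. Thus $M_1=29$, attained only at $(20,21)$ and $(21,20)$.

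The only planes available at $(20,21,29)$ are $q_0=q_1$ and $\eta=21$. They give

$$\xi=\frac{4z-56}{3},\qquad Q(z)=\frac79(z-29)(z-35).$$

The larger root yields $(28,21)$, which is outside the square. By symmetry, choosing the larger root discards both global maxima of $F_1$. The rule $Q'<0$ keeps both.
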